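# Monotonic Policy Improvement for the Average-Reward Criterion Without Uniform Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-policy trust region methods for the average reward when only the initial policy is known to mix well. The guarantee of Zhang and Ross (2021) depends on the largest Kemeny constant over all policies. We first show that the iterates of their trust region method can have exponentially large Kemeny constants, even when the initial and optimal policies do not. We then prove that this can always be avoided. We give an algorithm that learns from a single trajectory, uses only stationary policies, and keeps all of them well mixed. Up to a tolerance $\varepsilon$, it never loses average reward, never violates average-cost constraints, and reaches the global optimum. Its sample size is polynomial, and involves the dynamics only through the initial Kemeny constant $\kappa$ and a bound $H$ on the transient of the optimal behavior, such as its bias span. With $S$ states, every iterate has Kemeny constant $O(S(\kappa+H)/\varepsilon)$. For $H$ of order $\kappa$, we prove a matching lower bound for every gradual, nearly monotone sequence of policies.

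## 1. Introduction

In a continuing task, a Reinforcement Learning (RL) agent learns during one unbroken interaction with its environment. Every policy that it tries is also a policy that it has to live with. We would therefore like each new policy to be as good as its predecessors, and the last one to be nearly optimal.

Trust region methods pursue the first goal by keeping updates small (Kakade & Langford, 2002; Schulman et al., 2015). Zhang and Ross (2021) brought this approach to the average reward and to average-cost constraints. They identified Kemeny's constant $\kappa^\pi$, the mean time needed to reach a state drawn from the stationary distribution, as the quantity that governs the step size.

Their improvement theorem involves $\kappa^\star=\max_\pi\kappa^\pi$, and such *uniform mixing* parameters are standard in average-reward policy optimization. They are often enormous. If an agent can walk left or right along a noisy corridor, the policy that walks away from the middle makes $\kappa^\star$ exponential in the corridor's length.

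One would hope that only the initial and final policies matter, but there are two obstacles. A gradual change from one behavior to another passes through policies that divide their time between the two, and these may rarely switch. Also, the average reward of a policy can be decided by a trap too rare to appear in any batch of data.

In this paper we overcome both obstacles. Our contributions are the following:

- We show that any two policies with Kemeny constants at most $\kappa$ and an average reward gap $\Delta$ are joined by a strictly improving path on which Kemeny's constant is at most $32S\kappa/\Delta$ (Theorem 1).
- We give an on-policy algorithm that improves through well-mixed policies in an unknown MDP, without resets, until it is globally $\varepsilon$-optimal. It needs no uniform mixing, no lower bound on stationary probabilities, and no distribution mismatch coefficient (Theorem 2).
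- We prove that the growth of Kemeny's constant in both results is optimal up to a constant factor (Theorem 3). We also prove that demanding exact monotonicity can cost exponentially many samples (Proposition 2).

## 2. Preliminaries

Consider an MDP with $S\ge2$ states, $A$ actions and an unknown transition kernel $P$. The reward $r(s,a)$ and the costs $c_1(s,a),\dots,c_m(s,a)$ are known and lie in $[0,1]$. The costs have limits $b_1,\dots,b_m$, and $m=0$ is allowed. A *policy* is stationary and may be randomized. A *strategy* may also depend on the history. We call a policy *irreducible* if its Markov chain is.

**Average Reward Criterion.** Let $\mathcal X$ be the polytope of distributions $x$ on state-action pairs that satisfy $\sum_a x(s',a)=\sum_{s,a}x(s,a)P(s'|s,a)$ for all $s'$. Write

$$d_x(s)=\sum_a x(s,a),\qquad q_x(s,s')=\sum_a x(s,a)P(s'|s,a).$$

We extend both to sets by summation. Every set $B$ has $q_x(B,B^c)=q_x(B^c,B)$.

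An irreducible policy $\pi$ has a stationary distribution $d_\pi$, an *occupancy* $x_\pi(s,a)=d_\pi(s)\pi(a|s)$, and average reward $\rho(\pi)=r\cdot x_\pi$. Conversely, $x\in\mathcal X$ with $d_x>0$ defines the policy $\pi_x(a|s)=x(s,a)/d_x(s)$. If $\pi_x$ is irreducible, its occupancy is $x$.

**Kemeny's Constant.** Let $T_y=\min\{t\ge0:s_t=y\}$. For irreducible $\pi$,

$$\kappa^\pi=1+\sum_y d_\pi(y)\,\mathbb E_sT_y$$

does not depend on $s$. For $y\ne o$, let $G_o(y)$ be the expected number of visits to $y$ before $T_o$, starting from $y$. We use the classical identities (Aldous & Fill, 2002, Chapter 2)

$$G_o(y)=\frac1{\Pr_y(\text{reach } o \text{ before returning to } y)}=d_\pi(y)\,(\mathbb E_yT_o+\mathbb E_oT_y).\tag{1}$$

Our only standing assumption concerns one policy.

**Assumption 1.** The initial policy $\pi_0$ is irreducible, $\kappa^{\pi_0}\le\kappa$ for a known integer $\kappa$, and $c_i\cdot x_{\pi_0}\le b_i$ for all $i$.

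It follows that every policy with full support is irreducible. Other policies may be multichain, and the diameter may be arbitrarily large.

**The Benchmark.** A number $\rho^\circ\in[0,1]$ is *$H$-attainable* if, for every initial state and every $M$, some strategy satisfies

$$\mathbb E\sum_{t<M}r(s_t,a_t)\ge M\rho^\circ-H,\qquad \mathbb E\sum_{t<M}c_i(s_t,a_t)\le Mb_i+H\quad\text{for all }i.$$

Appendix A verifies three examples:

- Without constraints, the optimal average reward is attainable with $H$ equal to the span of the optimal bias.
- For any irreducible $\pi$ that meets the constraints, $\rho(\pi)$ is $2\kappa^\pi$-attainable.
- The constrained optimum over $\mathcal X$ is attainable with $H$ equal to the diameter.

Proofs omitted from the main text are in the appendices.

## 3. Improvement Guarantees Under Uniform Mixing

The trust region update of Zhang and Ross (2021) is

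$$\pi_{k+1}\in\arg\max_\pi\ \mathbb E_{s\sim d_{\pi_k},\,a\sim\pi}\big[\bar A^{\pi_k}(s,a)\big]\quad\text{subject to}\quad\mathbb E_{s\sim d_{\pi_k}}\big[D_{\rm KL}(\pi\|\pi_k)[s]\big]\le\delta,\tag{2}$$

where $\bar A^\pi$ is the average-reward advantage. Their Proposition 3 bounds the possible loss in one update using $\kappa^{\pi_{k+1}}$. It is natural to ask whether this constant stays small along the iterates, so that $\kappa^\star$ is never needed. It does not, even for the radius $\delta=0.01$ used in their experiments.

**Proposition 1.** *For every $n$ there is an ergodic MDP with $2n+1$ states in which the initial policy and the unique optimal policy have Kemeny constants at most $10n+1$, and the following holds. For every $\delta\in(0,0.02]$, some iterate of the exact update (2) has $\kappa^{\pi_k}\ge1.5^{\,n-1}$ while it is still at least $0.4$ below the optimal average reward.*

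To keep its policies well mixed, a method must therefore control mixing explicitly.

## 4. Main Results

### 4.1 Improvement Through Well-Mixed Policies

Kemeny's constant is not convex in the occupancy. We show that it can be replaced by linear constraints at the cost of a factor of order $S$. The first step is to find a *home state*. Let $W^\pi(o)=\sum_{y\ne o}G_o(y)$.

**Lemma 1.** *Let $\pi$ be irreducible. Every state $o$ satisfies $\kappa^\pi-1\le W^\pi(o)$ and $\max_s\mathbb E_sT_o\le W^\pi(o)$. Some state $o$ has $W^\pi(o)\le2(\kappa^\pi-1)$.*

*Proof.* By (1), $W^\pi(o)=\kappa^\pi-1+\sum_y d_\pi(y)\mathbb E_yT_o$. The mean of this expression over $o\sim d_\pi$ is $2(\kappa^\pi-1)$. From any start, the expected number of visits to $y$ before $T_o$ is at most $G_o(y)$. ∎

Given a home state $o$ and $L\ge1$, define the polytope

$$\mathcal X_L(o)=\{x\in\mathcal X:\ d_x(B)\le L\,q_x(B,B^c)\ \text{ for all sets }B\not\ni o\}.\tag{3}$$

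It contains the frequencies of every behavior that returns home quickly, including behaviors that use memory.

**Lemma 2.** *Suppose a strategy runs in i.i.d. cycles from $o$ to $o$, of finite mean length $\ell$. Let $x(s,a)$ be the expected number of uses of $(s,a)$ in a cycle, divided by $\ell$. Then $x\in\mathcal X$. Let $B\not\ni o$, and suppose that every stay in $B$ has expected length at most $L$, given the history at its start. Then $d_x(B)\le Lq_x(B,B^c)$.*

*Proof.* A cycle enters each state as often as it leaves it, so $x\in\mathcal X$. The expected number of stays in $B$ per cycle is $\ell q_x(B^c,B)=\ell q_x(B,B^c)$. Their expected total length is $\ell d_x(B)$. ∎

For an irreducible policy, the excursions from $o$ give $x=x_\pi$. Lemmas 1 and 2 thus place every policy with $\kappa^\pi\le\kappa$ in one of the $S$ polytopes $\mathcal X_{2\kappa}(o)$. The next lemma is a converse. It needs no reversibility and has no dependence on the smallest stationary probability.

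**Lemma 3.** *If $\pi$ is irreducible and $x_\pi\in\mathcal X_L(o)$, then $W^\pi(o)\le2L(S-1)$. In particular, $\kappa^\pi\le2SL$.*

Together, these lemmas show that slow mixing never blocks the way between two well-mixed policies with a substantial reward gap.

**Theorem 1.** *Let $\pi,\pi'$ be irreducible, with Kemeny constants at most $\kappa$ and $\Delta=\rho(\pi')-\rho(\pi)>0$. There is a continuous path of irreducible policies from $\pi$ to $\pi'$ along which $\rho$ strictly increases and Kemeny's constant is at most $32S\kappa/\Delta$.*

*Proof.* By Lemma 1, there are states $o$ and $o'$ that $\pi$ and $\pi'$, respectively, reach from anywhere in expected time at most $2\kappa$. Put $L=16\kappa/\Delta$. If $o=o'$, we use the segment from $x_\pi$ to $x_{\pi'}$, which lies in $\mathcal X_L(o)$.

Otherwise, consider the round trip that follows $\pi'$ from $o$ to $o'$ and then $\pi$ back to $o$. Let $x^{\rm cyc}$ be its occupancy, and set

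$$z=\Big(1-\frac\Delta4\Big)\frac{x_\pi+x_{\pi'}}2+\frac\Delta4\,x^{\rm cyc}.$$

Then $\rho(\pi)<r\cdot z<\rho(\pi')$.

If $B$ contains neither home state, Lemma 2 shows that each of the three components of $z$ satisfies the inequality in (3). If $B$ contains exactly one, every round trip leaves $B$. A round trip has mean length at most $4\kappa$, so $q_z(B,B^c)\ge1/L\ge d_z(B)/L$. Hence $z\in\mathcal X_L(o)\cap\mathcal X_L(o')$.

We use the segment from $x_\pi$ to $z$, which lies in $\mathcal X_L(o)$, followed by the segment from $z$ to $x_{\pi'}$, which lies in $\mathcal X_L(o')$. Every point $x$ on the path dominates a positive multiple of $x_\pi$ or $x_{\pi'}$. So $\pi_x$ is irreducible and continuous in $x$, and Lemma 3 applies. ∎

### 4.2 Monotonic Improvement from a Single Trajectory

Theorem 1 uses the transition kernel and the target policy. Our main result shows that an agent needs to know neither.

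**Theorem 2.** *Let Assumption 1 hold, let $H\ge0$, and let $\varepsilon,\delta,p\in(0,1)$. From any initial state, Algorithm 1 runs on one trajectory of length at most*

$$\mathrm{poly}\big(S,\,A,\,\kappa,\,H,\,1/\varepsilon,\,1/\delta,\,\log(1/p)\big).$$

*With probability at least $1-p$, its policies $\pi_0,\pi_1,\dots$ have the following properties.*

1. *(Mixing) Every $\pi_k$ has $\kappa^{\pi_k}\le CS(\kappa+H)/\varepsilon$, where $C$ is a universal constant.*
2. *(Improvement) We have $\rho(\pi_k)\ge\rho(\pi_j)-\varepsilon$ for all $j<k$. From $\pi_1$ on, every update strictly increases a fixed objective that lies within $\varepsilon/5$ of $\rho$.*
3. *(Safety) We have $c_i\cdot x_{\pi_k}\le b_i+\varepsilon$ for all $i$ and $k$.*
4. *(Trust region) Consecutive policies are within total variation $\delta$ at every state, and from $\pi_1$ on also within KL divergence $\delta$. Their stationary distributions are within total variation $1/2$.*
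5. *(Global optimality) The last policy has average reward at least $\rho^\circ-\varepsilon$ for every $H$-attainable $\rho^\circ$.*

Properties 1–4 hold for whatever value of $H$ is supplied. If the initial policy is strictly feasible, the constraints can be met exactly.

**Corollary 1.** *Suppose that $c_i\cdot x_{\pi_0}\le b_i-\omega$ for all $i$, where $\omega\ge\varepsilon$. Run the algorithm with limits $b_i-\varepsilon$ and with $\max\{H,2\kappa\}$ in place of $H$. With probability at least $1-p$, every iterate satisfies the original constraints, and the last has average reward at least $\rho^\circ-\varepsilon-\varepsilon/\omega$ for every $\rho^\circ$ that is $H$-attainable under the original limits.*

*Proof.* Follow $\pi_0$ with probability $\varepsilon/\omega$, and otherwise follow the strategy that attains $\rho^\circ$. This attains $(1-\varepsilon/\omega)\rho^\circ$ under the tightened limits. Now apply Theorem 2. ∎

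## 5. Sample-Based Algorithm

A finite batch cannot verify (3) for sets of very small probability. We therefore let the policy change only on a set $U$ of *active* states, and require that these states keep being visited. A set that contains an active state is then heavy enough to be checked from data. On any other set the agent follows a fixed, slightly smoothed version of $\pi_0$, which is known to leave quickly. A small bonus draws the agent toward new states so that $U$ can grow.

### 5.1 The Homing Trust Region Method

We make no attempt to optimize the following parameters:

$$u=\frac\varepsilon5,\quad \tau=272\kappa,\quad M=\Big\lceil\frac{H+\tau}u\Big\rceil,\quad L=M+\tau,\quad \alpha=\min\Big\{\delta,\frac1{6S}\Big\},\quad \zeta=\min\Big\{\delta,\frac u\tau\Big\},$$

$$\theta=\frac{u^2}{24SL},\quad \varphi=\frac{u\theta\zeta}{4SA},\quad \lambda=\frac{\alpha\varphi}3,\quad K=\Big\lceil\frac8{\lambda u}\Big\rceil,\quad \xi=\frac\varphi{4K},\quad \eta=\frac{u\xi}{648SL^2},$$

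$$R=\Big\lceil\frac{S+\log(4SAK/p)}{\eta^2}\Big\rceil,\qquad N=4R\Big\lceil\frac{48S^2AL}\eta\Big\rceil .$$

Here $\theta$ is the frequency at which a state becomes active, $\varphi$ is a floor on active frequencies, $\xi$ is the estimation tolerance, and $N$ is the batch size.

The objective is the concave function

$$J(x)=r\cdot x+\Phi(x),\qquad \Phi(x)=\frac uS\sum_s\min\Big\{\frac{d_x(s)}{3\theta},1\Big\}\in[0,u].$$

Let $V_U(x)$ be the largest of the following convex functions, which we call the cut, floor and cost terms:

$$d_x(B)-Lq_x(B,B^c)\ \ (B\not\ni o),\qquad 2\varphi-x(s,a)\ \ (s\in U),\qquad c_i\cdot x-b_i-3u-\Phi(x).$$

Two policies are *close* if all their action probabilities agree within a factor $1+\alpha$. At iteration $k$, a policy is *admissible* if it is close to $\pi_k$ and equals $\pi_1$ outside $U_{k+1}$. Hats denote quantities computed with the estimated kernel $\hat P$.

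> **Algorithm 1: Homing Trust Region Method**
>
> 1. Run $\pi_0$ for $\lceil8\log(2S/p)\rceil$ blocks of $16\kappa$ steps. Let $o$ be a state that appears in the second half of the most blocks.
> 2. Set $\pi_1=(1-\zeta)\pi_0+\zeta\,\mathrm{Uniform}$ and $U_1=\emptyset$.
> 3. For $k=1,\dots,K$:
>    - Continue the trajectory for $N$ steps under $\pi_k$.
>    - If $(s,a)$ occurs at least $R$ times in this batch, let $\hat P(\cdot|s,a)$ be the empirical law of its first $R$ successors. Otherwise let it be the point mass at $o$.
>    - Set $U_{k+1}=U_k\cup\{s:\hat d_{\pi_k}(s)\ge\theta\}$.
>    - Maximize $J(\hat x_\pi)$ over admissible $\pi$ with $\hat V_{U_{k+1}}(\hat x_\pi)\le(2k+1)\xi$.
>    - If the maximum is below $J(\hat x_{\pi_k})+\lambda u/2$, stop and output $\pi_k$. Otherwise let $\pi_{k+1}$ be a maximizer.

The algorithm also stops if a step is undefined, which happens only on the failure event of the analysis. Each estimate uses only the current batch.

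The maximization is a linear program in the occupancy. Closeness is the linear condition that $x(s,a)$ lies within a factor $1+\alpha$ of $\pi_k(a|s)d_x(s)$. A violated cut term can be found by one minimum-cut computation.

### 5.2 Analysis

Write $x_k=x_{\pi_k}$.

**Lemma 4.** *With probability at least $1-p/2$, we have $\max_s\mathbb E_sT_o\le\tau$ under $\pi_1$, and $D_{\rm TV}(x_0,x_1)\le u$.*

We work on this event from now on. The algorithm maintains the following invariant:

$$(\mathrm I_k)\qquad \pi_k\text{ has full support},\qquad \pi_k=\pi_1\text{ outside }U_k,\qquad V_{U_k}(x_k)\le2k\xi .$$

Although the invariant allows an additive error, it implies (3) with constant $2L$ for all sets, however rare.

**Lemma 5.** *If $(\mathrm I_k)$ holds and $k\le K$, then $x_k\in\mathcal X_{2L}(o)$. For every $\pi$ close to $\pi_k$, the entries of $x_\pi$ and $x_k$ agree within a factor $\sqrt2$, and $\max_s\mathbb E_sT_o\le8SL$ under $\pi$.*

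As a result, one batch evaluates the whole trust region.

**Lemma 6.** *Suppose that $(\mathrm I_k)$ holds and $k\le K$. With conditional probability at least $1-p/(2K)$, every $\pi$ close to $\pi_k$ has a unique occupancy $\hat x_\pi$ under $\hat P$, and for all $s$ and $U$,*

$$|\hat d_\pi(s)-d_\pi(s)|\le\xi,\qquad |J(\hat x_\pi)-J(x_\pi)|\le\xi,\qquad |\hat V_U(\hat x_\pi)-V_U(x_\pi)|\le\xi .$$

Finally, the restrictions that we have imposed create no bad local optima.

**Lemma 7.** *Let $k\le K$, and suppose that $(\mathrm I_j)$ and the conclusion of Lemma 6 hold at all iterations $j\le k$. If $J(x_k)\le\rho^\circ-4u$ for some $H$-attainable $\rho^\circ$, then some admissible $\pi$ has*

$$V_{U_{k+1}}(x_\pi)\le2k\xi\qquad\text{and}\qquad J(x_\pi)\ge J(x_k)+\lambda u.$$

*Proof of Theorem 2.* Lemmas 2 and 4 give $(\mathrm I_1)$. If $(\mathrm I_k)$ and the conclusion of Lemma 6 hold, an accepted policy has $V_{U_{k+1}}(x_{k+1})\le(2k+2)\xi$, which gives $(\mathrm I_{k+1})$. By induction and a union bound, with probability at least $1-p$ both statements hold at every iteration performed. The program is always feasible, because $V_{U_{k+1}}(x_k)\le2k\xi$ (see the start of Appendix B.5).

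Since $\xi\le\lambda u/8$, each accepted update increases the true value of $J$ by at least $\lambda u/4$. As $0\le J\le1.2$, the algorithm stops by iteration $1+4.8/(\lambda u)\le K$. After step 1 it uses at most $KN$ samples, which is polynomial.

Suppose it stops at iteration $k$ with $J(x_k)\le\rho^\circ-4u$. The policy of Lemma 7 would then be feasible in the estimated program, with estimated improvement at least $\lambda u-2\xi>\lambda u/2$. This is a contradiction. Hence $\rho(\pi_k)\ge\rho^\circ-5u$, which is property 5.

Lemmas 3 and 5 give $\kappa^{\pi_k}\le4SL$, which is property 1. For $1\le j<k$,

$$\rho(\pi_k)\ge J(x_k)-u\ge J(x_j)-u\ge\rho(\pi_j)-u.$$

Together with $\rho(\pi_1)\ge\rho(\pi_0)-u$, this is property 2. The cost terms give $c_i\cdot x_k\le b_i+4u+2K\xi\le b_i+\varepsilon$, which is property 3. Property 4 follows from $\alpha,\zeta\le\delta$ and Lemmas 4 and 5. ∎

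## 6. Lower Bounds

Our upper bounds let Kemeny's constant grow by a factor of order $S/\varepsilon$. This cannot be avoided, even when the MDP is known.

**Theorem 3.** *Let $S\ge4$, $\kappa\ge4S$ and $0<\varepsilon\le1/160$. There is an ergodic MDP with $S$ states, two actions, and policies $\pi_0,\pi'$ with Kemeny constants at most $\kappa$ and $6\varepsilon\le\rho(\pi')-\rho(\pi_0)\le9\varepsilon$, for which the following holds. Suppose that a sequence of policies starting at $\pi_0$*

- *always has average reward at least $\rho(\pi_0)-\varepsilon$,*
- *ends with average reward at least $\rho(\pi')-\varepsilon$, and*
- *satisfies $D_{\rm TV}(d_{\pi_k},d_{\pi_{k+1}})\le1/2$ for all $k$.*

*Then $\max_k\kappa^{\pi_k}\ge S\kappa/(5120\,\varepsilon)$.*

The third condition says only that each update retains some overlap with the previous state distribution. Taking $H=2\kappa$ shows that property 1 of Theorem 2 is tight. Discretizing a continuous path shows that Theorem 1 is tight.

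The tolerance in property 2 is also needed, for methods that take steps of the kind used here.

**Proposition 2.** *For $n\ge5$ there are two MDPs with $S=n+3$ states in which the uniform policy $\pi_0$ has $\kappa^{\pi_0}\le S$ and the optimal average reward is $S$-attainable, with the following property. Consider a learner that starts from $\pi_0$, runs each policy for at least $S$ steps, and changes action probabilities by a factor of at most $1+1/S$ per update. Suppose that on each MDP, with probability at least $0.9$, it never decreases $\rho$ and finds a $1/(8S)$-optimal policy within $T$ steps. Then $T\ge2^n/(4S)$.*

## 7. Related Work

Average-reward improvement bounds were developed by Zhang and Ross (2021), Ma et al. (2021), Dai and Gluzman (2021) and Agnihotri et al. (2023). Each depends on a sensitivity constant of the updated policy or of all policies. Ortner (2024) relates the bias and perturbation bounds to Kemeny's constant. Sharp global rates for policy mirror descent assume uniform mixing and bounded distribution mismatch (Arda & Eryilmaz, 2026). Lee and Ryu (2026) and Lee et al. (2026) extend policy gradient theory beyond ergodic MDPs, the latter from a single trajectory. To our knowledge, no earlier method combines near-monotone, well-mixed iterates with global optimality and a sample size polynomial in the parameters of Theorem 2.

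Optimistic algorithms need only a bounded diameter or bias span (Jaksch et al., 2010; Fruit et al., 2018), but their intermediate policies may be poor. Garcelon et al. (2020) protect cumulative reward relative to a baseline in ergodic MDPs, with bounds that involve worst-policy hitting times. Constraints on every iterate have been enforced when transitions are known (Zheng & Ratliff, 2020) or episodes reset (Liu et al., 2021). Chen et al. (2022) bound cumulative violation in the average-reward setting.

Several of our ingredients are classical:

- Replacing a strategy by the stationary policy with the same frequencies goes back to Derman (1970). Ross and Varadarajan (1989) perturb such frequencies to obtain nearly optimal stationary policies under constraints.
- Lemma 3 combines flow arguments (Sinclair, 1992) with the comparison between a chain and its symmetrization (see Gaudillière & Landim, 2014). The diffusive slowdown in Theorem 3 is familiar from lifted chains (Chen et al., 1999).
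- Lemma 5 uses entrywise perturbation of stationary distributions (O'Cinneide, 1993).
- Lemma 7 adapts the explore-or-exploit argument of Kearns and Singh (2002).

Trust regions over occupancies appear in Peters et al. (2010), concave exploration objectives in Hazan et al. (2019), and safety through the ability to return in Moldovan and Abbeel (2012). Tarbouriech and Lazaric (2019) and Mutti and Restelli (2020) encourage fast mixing in exploration policies.

## 8. Conclusion

We have shown that one well-mixed policy suffices for safe, nearly monotone improvement to the global optimum under the average-reward criterion. Gradual improvement can force Kemeny's constant to grow by a factor of order $S/\varepsilon$, and between well-mixed endpoints it never forces more. Our algorithm is tabular and fits a model to each batch. Its sample bound has high degree, and we report no experiments. The optimal sample complexity and an extension to function approximation remain open.

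---

# Supplementary Materials

## A. Hitting Times, Bias and Attainability

**Lemma A.1.** *Let $Q'$ be a transition matrix with $\max_s\mathbb E_sT_o\le\Lambda$, and let $d'$ be its unique stationary distribution. For every $f$ with values in $[0,1]$, the equation $(I-Q')h=f-d'f$ has a solution of span at most $\Lambda$. If $d$ is stationary for another transition matrix $Q$, then*

$$D_{\rm TV}(d,d')\le\Lambda\sum_sd(s)\,D_{\rm TV}\big(Q(s,\cdot),Q'(s,\cdot)\big).$$

*Proof.* Let $h(s)=\mathbb E_s\sum_{t<T_o}(f(s_t)-d'f)$ under $Q'$. Its values lie in $[-\Lambda\,d'f,\ \Lambda(1-d'f)]$. The equation holds at $s\ne o$ by conditioning on the first step. It then holds at $o$, because both sides have $d'$-mean zero and $d'(o)>0$. Finally, $df-d'f=d(Q-Q')h$, and we maximize over $f$. ∎

We can now verify the examples of Section 2. The first follows by summing the Bellman optimality equation along a trajectory of a greedy policy. The second follows in the same way from Lemmas 1 and A.1, applied to the reward and to each cost.

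For the third, let $x\in\mathcal X$ be optimal. Draw a state from $d_x$, travel to it in minimal expected time, and then follow $\pi_x$ on the support of $d_x$. The first $M$ steps after arrival have expected reward $Mr\cdot x$ and expected costs $Mc_i\cdot x$. Shifting this window back to time zero changes each sum by at most the travel time.

## B. Proofs of the Upper Bounds

### B.1 Proof of Lemma 3

Write $d=d_\pi$ and $q=q_{x_\pi}$. Give each edge $e=(s,s')$ capacity $Lq(e)$, give each $s\ne o$ supply $d(s)$, and make $o$ the sink. By (3) and the max-flow min-cut theorem, there is a flow $f\le Lq$ that carries all the supply to $o$. After cancelling cycles, $f$ is acyclic and no flow leaves $o$.

For $s\ne o$, put $\psi(s,s')=f(s,s')/\sum_{s''}f(s,s'')$. The walk with transition probabilities $\psi$ visits each state at most once and ends at $o$. Let $f_y(e)$ be the probability that this walk uses $e$ when started at $y$. Then

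$$f_y(e)\le\psi(e),\qquad \sum_{y\ne o}d(y)f_y(e)=f(e),\qquad\sum_e\psi(e)=S-1.\tag{4}$$

The middle identity follows from flow conservation, by induction along a topological order.

Fix $y\ne o$, and let $v(s)=\Pr_s(T_y<T_o)$ under $\pi$. For $e=(s,s')$ write $\nabla v(e)=v(s)-v(s')$. The function $v$ is harmonic outside $\{y,o\}$, with $v(y)=1$ and $v(o)=0$. Stationarity and (1) give

$$\frac12\sum_eq(e)\nabla v(e)^2=\sum_sd(s)v(s)\big(v-P_\pi v\big)(s)=\frac{d(y)}{G_o(y)}.$$

Summing $\nabla v$ along the walk from $y$ gives $\sum_ef_y(e)\nabla v(e)=1$. By the Cauchy–Schwarz inequality,

$$G_o(y)\le2d(y)\sum_{e:\,q(e)>0}\frac{f_y(e)^2}{q(e)}.$$

Summing over $y$ and using (4),

$$W^\pi(o)\le2\sum_{e:\,q(e)>0}\psi(e)\frac{f(e)}{q(e)}\le2L(S-1).$$

The bound on $\kappa^\pi$ follows from Lemma 1. ∎

### B.2 Proof of Lemma 4

Let $\tau_y=\max_s\mathbb E_sT_y$ under $\pi_0$, and let $d=d_{\pi_0}$. Draw an independent target $Y\sim d$. From any start, $\mathbb ET_Y\le\kappa$, and the chain after time $T_Y$ is stationary. Hence

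$$\tau_y\le\kappa+16\kappa+\Pr\nolimits_d(T_y>16\kappa)\,\tau_y,\qquad\text{so}\qquad\Pr\nolimits_d(T_y\le16\kappa)\le17\kappa/\tau_y.$$

If $\tau_y>136\kappa$, then, given the past, $y$ appears in the second half of a block with probability at most $\Pr(T_Y>8\kappa)+17/136\le1/4$. By Lemma 1 some state has $\tau_y\le2\kappa$, and by Markov's inequality it appears with probability at least $3/4$.

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-p/2$ this state appears in more than half of the blocks, and every state with $\tau_y>136\kappa$ appears in fewer. On this event $\tau_o\le136\kappa=\tau/2$.

Let $v(s)=\mathbb E_sT_o$ under $\pi_0$. For $s\ne o$,

$$P_{\pi_1}v(s)\le v(s)-1+\zeta\tau/2\le v(s)-1/2.$$

Optional stopping gives $\mathbb E_sT_o\le2v(s)\le\tau$ under $\pi_1$. Lemma A.1 gives $D_{\rm TV}(x_0,x_1)\le\zeta\tau/2+\zeta\le u$. ∎

### B.3 Proof of Lemma 5

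We have $2k\xi\le\varphi/2$. Let $B\not\ni o$.

Suppose first that $B$ meets $U_k$. The floor terms give $d_{x_k}(B)\ge\varphi$, and the cut term gives

$$\tfrac12d_{x_k}(B)\le d_{x_k}(B)-\varphi/2\le Lq_{x_k}(B,B^c).$$

If $B$ does not meet $U_k$, then $\pi_k=\pi_1$ on $B$. Each stay in $B$ then has expected length at most $\tau\le L$, and Lemma 2 applies. Thus $x_k\in\mathcal X_{2L}(o)$.

The Markov chain tree theorem (Freidlin & Wentzell, 1984, Chapter 6) states that, for an irreducible chain, the stationary probability of $s$ is proportional to the sum over spanning trees directed toward $s$ of the product of their $S-1$ transition probabilities.

If $\pi$ is close to $\pi_k$, their transition probabilities agree within a factor $1+\alpha$. So the entries of $d$, $x$ and $q$ agree within a factor $(1+\alpha)^{2S}\le e^{1/3}<\sqrt2$. Hence $x_\pi\in\mathcal X_{4L}(o)$, and Lemmas 1 and 3 bound its hitting times of $o$ by $8SL$. ∎

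### B.4 Proof of Lemma 6

Put $\Lambda=8SL$. Call a pair *sampled* if it occurs at least $R$ times in the batch.

**Frequent pairs are sampled.** Let $x=x_k(s,a)\ge\eta/(SA)$. An excursion from $o$ has mean length $\ell=1/d_{x_k}(o)$ and uses $(s,a)$ on average $\ell x$ times. Given that it uses the pair, it does so at most $1+\Lambda$ times on average. So it uses the pair with probability at least $\ell x/(1+\Lambda)$.

By Wald's identity, the expected time to use the pair from any start is at most

$$\Lambda+(1+\Lambda)/x\le24S^2AL/\eta.$$

Divide the batch into $4R$ equal blocks. Each block contains the pair with conditional probability at least $1/2$. The pair therefore fails to be sampled with probability at most $e^{-R/2}\le p/(4SAK)$.

**Sampled pairs are accurate.** The successors of each pair can be generated in advance as an i.i.d. sequence. By Hoeffding's inequality and a union bound over sets of states, the empirical law of the first $R$ has total variation error above $\eta$ with probability at most $2^Se^{-2R\eta^2}\le p/(4SAK)$.

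With probability at least $1-p/(2K)$, neither failure occurs for any pair. We work on this event.

**Evaluation.** Let $\pi$ be close to $\pi_k$, and let $v(s)=\mathbb E_sT_o\in[0,\Lambda]$ under $\pi$ and the true kernel. Redirecting a transition to $o$ can only decrease the expectation of $v$. So for $s\ne o$,

$$\hat P_\pi v(s)\le v(s)-1+\eta\Lambda\le v(s)-1/2.$$

Under $\hat P_\pi$, the hitting times of $o$ are therefore at most $2\Lambda$, and the occupancy is unique.

By Lemma 5, the unsampled pairs have $x_\pi$-mass at most $\sqrt2\eta$. The $x_\pi$-average of $D_{\rm TV}(\hat P(\cdot|s,a),P(\cdot|s,a))$ is thus at most $3\eta$, and Lemma A.1 gives $D_{\rm TV}(\hat d_\pi,d_\pi)\le6\Lambda\eta$. The true and estimated stationary laws of $(s,a,s')$ are then within total variation $9\Lambda\eta$.

With respect to this distance, $\Phi$ is Lipschitz with constant $u/(3S\theta)=8L/u$. Hence $d(s)$, $J$ and every term of $V_U$ are Lipschitz with constant $9L/u$. All errors are at most $81\Lambda L\eta/u=\xi$. ∎

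### B.5 Proof of Lemma 7

Write $U=U_{k+1}$. For $s\in U$, let $j(s)\le k$ be the iteration at which $s$ became active. At that iteration, $s$ had true frequency at least $\theta-\xi\ge\theta/2$ and still used $\pi_1$. Therefore

$$x_{j(s)}(s,a)\ge\frac{\theta\zeta}{2A}=\frac{2S\varphi}u\quad\text{for all }a.\tag{5}$$

In particular, the new floor terms are nonpositive at $x_k$. So $V_U(x_k)\le2k\xi$, and $x_k(s,a)\ge\varphi$ for $s\in U$. Every $s\notin U$ has $d_{x_k}(s)\le\theta+\xi\le2\theta$.

**A direction of improvement.** Consider the following cycle. Starting at $o$, follow the strategy that attains $\rho^\circ$ over $M$ steps, until $M$ steps have passed or the current state is outside $U$. From then on follow $\pi_1$. End at the first time $t\ge M$ with $s_t=o$.

The mean length $\ell$ of this cycle lies in $[M,L]$, and at every moment its expected remaining length is at most $L$. By Lemma 2, its occupancy $x^{\rm cyc}$ lies in $\mathcal X_L(o)$. Let $\chi$ be the probability that the cycle visits a state outside $U$ before time $M$.

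Let $\bar x$ be the average of $x_{j(s)}$ over $s\in U$, or $\bar x=x_k$ if $U$ is empty. Set

$$z=(1-u)x^{\rm cyc}+u\bar x,\qquad x'=(1-\lambda)x_k+\lambda z,\qquad\pi=\pi_{x'}.$$

The policy $\pi$ has full support, so $x_\pi=x'$.

**Admissibility.** Every component of $x'$ uses $\pi_1$ outside $U$, and hence so does $\pi$. For $s\in U$, both $x'(s,a)/x_k(s,a)$ and $d_{x'}(s)/d_{x_k}(s)$ lie in $[1-\alpha/3,\,1+\alpha/3]$. So $\pi$ is close to $\pi_k$.

By convexity, the cut terms at $z$ are at most $2k\xi$. By (5), the floor terms at $z$ are nonpositive. All cut and floor terms at $x'$ are therefore at most $2k\xi$. It remains to check $J$ and the cost terms.

**Case 1: $\chi\le u$.** With probability at least $1-u$, the cycle agrees with the benchmark strategy for its first $M$ steps. Since $\ell-M\le\tau$,

$$r\cdot x^{\rm cyc}\ge\frac{M\rho^\circ-H-uM}\ell\ge\rho^\circ-2u,\qquad c_i\cdot x^{\rm cyc}\le\frac{Mb_i+H+uM+\tau}\ell\le b_i+2u.$$

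Hence $J(z)\ge\rho^\circ-3u\ge J(x_k)+u$, and the cost terms at $z$ are nonpositive. Concavity of $J$ and convexity of the cost terms give both conclusions.

**Case 2: $\chi>u$.** Now $d_z(U^c)\ge(1-u)u/L\ge u/(2L)$. Since $\lambda\le\theta$, every $s\notin U$ has frequency at most $3\theta$ under both $x_k$ and $x'$. In that range, its term in $\Phi$ is linear with slope $8L/u$. The terms for states in $U$ together decrease by at most $\lambda u$. Thus

$$\Phi(x')-\Phi(x_k)\ge\lambda\,\frac{8L}u\Big(\frac u{2L}-2S\theta\Big)-\lambda u=\lambda\Big(4-\frac{5u}3\Big)\ge3\lambda .$$

The average reward and each average cost change by at most $\lambda$. So $J$ increases by at least $2\lambda\ge\lambda u$, and every cost term decreases. ∎

## C. Proofs of the Lower Bounds

Consider an irreducible birth–death chain on an interval of integers. Put $F_i=\sum_{j\le i}d(j)$ and $q_i=q(i,i+1)=q(i+1,i)$. The standard formula $\mathbb E_iT_{i+1}=F_i/q_i$, applied from the leftmost state, gives

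$$\kappa^\pi-1=\sum_i\frac{F_i(1-F_i)}{q_i}.\tag{6}$$

### C.1 Proof of Proposition 1

The states are $-n,\dots,n$. There are three actions $a\in\{0,1,2\}$, with rewards $a/2$. Actions $0$ and $2$ move away from the origin with probability $1/3$, and action $1$ does so with probability $2/3$. Otherwise the move is toward the origin. From the origin the two neighbors are equally likely, and a move past $\pm n$ stays in place. Every policy is ergodic, and always playing action $2$ is uniquely optimal.

For $z>0$, let $w(z)\propto(1,z,z^2/100)$ be a state-independent policy, and let $\pi_0=w(1/10)$. Such a policy has constant bias. By strict convexity of the KL divergence, the solution of (2) from $w(z)$ with $z<5$ is the exponential tilt $w(z')$, $z'>z$, at divergence exactly $\delta$.

The iterates cannot remain in $z<5$, since they would then converge and their divergences would tend to zero. By Pinsker's inequality, each step has total variation at most $0.1$. Action $0$ has probability above $0.16$ for $z<5$ and below $0.04$ for $z>20$. Hence some iterate has $z\in[5,20]$.

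This iterate plays action $1$ with probability at least $0.8$, so its average reward is at most $0.6$ and it moves outward with probability at least $0.6$. Detailed balance and symmetry give $q_0\le0.2\cdot1.5^{-(n-1)}$ and $d(0)=2q_0\le0.4$. Thus $F_0(1-F_0)\ge0.2$, and (6) gives $\kappa^{\pi_k}\ge1.5^{\,n-1}$.

The initial and optimal policies move outward with probability at most $0.4$. For them, each of the $2n$ terms in (6) is at most $5$. ∎

### C.2 Proof of Theorem 3

Let $n=S-1$, $\sigma=2S/\kappa\le1/2$ and $\beta=\varepsilon/2$. The states are $0,\dots,n$ and the actions are left and right. The agent moves in the chosen direction with probability $\sigma(1-\beta)$, moves in the opposite direction with probability $\sigma\beta$, and otherwise stays. Moves past either end also stay. The reward is $1/2$ at state $0$, is $1/2+8\varepsilon$ at state $n$, and is zero elsewhere.

Let $\pi_0$ always go left and let $\pi'$ always go right. Their stationary distributions are geometric with ratio $\beta/(1-\beta)$, so each puts mass at least $1-\varepsilon$ on its own end. It follows that

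$$\tfrac12-\tfrac\varepsilon2\le\rho(\pi_0)\le\tfrac12+8\varepsilon^2,\qquad\tfrac12+7\varepsilon\le\rho(\pi')\le\tfrac12+8\varepsilon.$$

By (6), both Kemeny constants are at most $1+n/(\sigma(1-2\beta))\le\kappa$.

Every policy in the sequence has average reward at least $1/2-2\varepsilon$, so its interior states have total mass at most $20\varepsilon\le1/8$. The last policy has average reward at least $1/2+6\varepsilon$, so it has $d(0)\le1/4$.

Take the first policy $\pi_k$ with $d(0)\le3/4$. By the overlap condition it has $d(0)>1/4$, and it also has $d(n)\ge1/8$. Thus $F_i(1-F_i)\ge1/32$ for all $i<n$. Since $q_i\le\sigma d(i)$, equation (6) and the Cauchy–Schwarz inequality give

$$\kappa^{\pi_k}\ge\frac1{32\sigma}\sum_{i=1}^{n-1}\frac1{d(i)}\ge\frac{(S-2)^2}{640\,\sigma\varepsilon}\ge\frac{S\kappa}{5120\,\varepsilon}.\qquad∎$$

### C.3 Proof of Proposition 2

The states are $0,\dots,n$, *win* and *lose*, and the agent starts at $0$. At $i<n$, the action *go* leads to $i+1$ and the action *quit* leads to $0$. From $n$, the agent moves to *win* with probability $3/4$ in the first MDP and $1/4$ in the second, and otherwise to *lose*. Both of these states lead to $0$. The reward is $1$ at *win*, $0$ at *lose*, and $1/2$ elsewhere.

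No state repeats between visits to $0$. Lemmas 1 and A.1 therefore give $\kappa^{\pi_0}\le S$ and $S$-attainability of the optimum.

The frequency $\nu(\pi)=d_\pi(n)$ is the same in both MDPs, and their average rewards are $1/2\pm\nu(\pi)/4$. Moreover,

$$\nu(\pi_0)\le2^{-n},\qquad \prod_{i<n}\pi(\textit{go}\,|i)\le S\nu(\pi).$$

Couple the two runs until the first visit to $n$. Let $E$ be the event that the learner selects a policy with $\nu\ne\nu(\pi_0)$ before this visit. The first such change decreases $\rho$ in one of the two MDPs, so $\Pr(E)\le0.2$.

A climb from $0$ to $n$ spans at most two policies. If it begins under a policy with $\nu=\nu(\pi_0)$, it succeeds with probability at most $(1+1/S)^nS2^{-n}\le eS2^{-n}$.

The first MDP has optimal average reward $1/2+1/(4(n+2))$, so a $1/(8S)$-optimal policy must have $\nu\ne\nu(\pi_0)$. Finding one requires either $E$ or a successful climb of the kind just described. Hence $0.9\le0.2+TeS2^{-n}$, which gives $T\ge2^n/(4S)$. ∎
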